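\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}
\begin{frontmatter}
\title{A Sharp All-Time Concentration Bound for LSPE($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove a concentration bound for LSPE($\lambda$) that holds from the first iterate on, for every stepsize sequence in $[0,1]$, and whose leading term has the exact constant of the law of the iterated logarithm. For stepsizes bounded away from zero we also obtain an explicit sample complexity and sub-Gaussian tails at every confidence level.
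\end{abstract}
\end{frontmatter}

\section{Introduction}

LSPE($\lambda$) evaluates a policy from a single trajectory by solving one least squares problem per transition. It converges with diminishing stepsizes \cite{NB} and with unit stepsize \cite{BBN}, and with constant stepsize it is asymptotically equivalent to LSTD($\lambda$) \cite{YB}. Chandak, Borkar and Dolhare \cite{CBD} gave a concentration bound for it. For stepsizes $\mu_1/n\le a(n)\le\mu_3n^{-\mu_2}$ with $\frac12+\theta<\mu_2\le1$ and $\theta>0$, their bound has a noise term of order $n^{1/2+\theta-\mu_2}$. It applies from a large time onwards and involves the random iterate at that time. They point out that a bound for all time would need a sample complexity result, which was not available.

This article gives such a bound. It is deterministic, starts at $n=1$, and holds on one event for all stepsize sequences in $[0,1]$. For $a(n)\ge a_0(n+1)^{-\mu}$ with $0\le\mu<1$, which includes the unit stepsize, it says that with probability at least $1-\delta$ the error at every time $n$ is at most
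\[
(1+\eta)\,\frac{\sqrt{\tr\Sigma}+\sqrt{2\|\Sigma\|\big(\log\log(en)+\log\frac{16}{\eta^2\delta}\big)}}{\sqrt n}+\widetilde O\big(n^{\mu/2-1}\big).
\]
Here $\Sigma$ is the asymptotic covariance, $\eta\in(0,1]$ is arbitrary, and $\widetilde O$ hides logarithms. An exact law of the iterated logarithm shows that neither the rate nor its constant can be lowered. The early iterates are controlled by a contraction estimate that is valid on every trajectory, in a norm that changes with the data.

Apart from \cite{CBD}, the nearest finite time results that we know concern other algorithms. Bounds for LSTD appear in \cite{LGM,TS,DW}. For averaged temporal difference learning, \cite{MPWB,DMNS,WWR} give bounds at a fixed time whose leading term matches the asymptotic covariance up to constant or logarithmic factors. Bounds uniform in time for stochastic approximation and TD(0) are developed in \cite{CB,CMZ,AMZ,Ch,PRS,BR}, with iterated logarithm rates in \cite{PRS}. That order is unavoidable in time-uniform estimation \cite{DH}. For general contractive schemes with multiplicative noise, sub-Gaussian tails fail \cite{CMZ} unless the stepsize is tuned to the confidence level \cite{Ch}. Our bound combines uniformity in time with the exact constant, for the last iterate and Markovian data. With a constant stepsize, LSPE($\lambda$) turns out to have sub-Gaussian tails without any tuning. Borrowed techniques are credited where they are used.

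Section~\ref{sec:main} describes the algorithm and states the results. Section~\ref{sec:proof} derives them from four lemmas collected in Subsection~\ref{sec:lem}. Section~\ref{sec:conv} deduces almost sure rates and the sharpness of the constant, and Section~\ref{sec:conc} lists what remains open. The general tools are in \ref{app:pre} and the proofs of the four lemmas are in \ref{app:proofs}.

\section{Background and Main Result}\label{sec:main}

Let $\{X_n\}$ be an irreducible aperiodic Markov chain on a finite set $S$, with any initial law, transition matrix $P=[[p(j|i)]]$ and stationary law $\pi$. Aperiodicity is also needed in \cite{CBD}, whose constants involve a mixing time. Let $D=\operatorname{diag}(\pi)$, and fix a cost $k:S\to\mathbb R$, a discount factor $\alpha\in(0,1)$ and $\lambda\in[0,1]$. The discounted cost is approximated by $\Phi r$, where $\Phi$ has $M$ linearly independent columns and rows $\varphi(i)^\top$. Write $\varphi_n=\varphi(X_n)$ and
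\[
\gamma=\alpha\lambda,\qquad \beta=\frac{\alpha-\gamma}{1-\gamma},\qquad\text{so that}\quad(1-\beta)(1-\gamma)=1-\alpha .
\]
Given $r_0\in\mathbb R^M$, $\varrho>0$ and stepsizes $a(n)\in[0,1]$, the LSPE($\lambda$) iteration is
\begin{equation}\label{eq:lspe}
r_{n+1}=r_n+a(n)B_n^{-1}(A_nr_n+b_n),
\end{equation}
where $z_m=\sum_{t=0}^m\gamma^{m-t}\varphi_t$ and
\[
B_n=\frac{\varrho I+\sum_{m=0}^n\varphi_m\varphi_m^\top}{n+1},\qquad
A_n=\frac{\sum_{m=0}^nz_m(\alpha\varphi_{m+1}-\varphi_m)^\top}{n+1},\qquad
b_n=\frac{\sum_{m=0}^nz_mk(X_m)}{n+1}.
\]
These converge to $B=\Phi^\top D\Phi$, $A=\Phi^\top D(\alpha P-I)(I-\gamma P)^{-1}\Phi$ and $b=\Phi^\top D(I-\gamma P)^{-1}k$. The target $r^*$ solves $Ar^*+b=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_H=\sqrt{v^\top Hv}$. Thus $\|r-r^*\|_B$ is the $L^2(\pi)$ distance between $\Phi r$ and $\Phi r^*$. The letters $C,C_1,C_2,\dots$ denote universal constants, and $C$ may change from line to line.

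Let $\tmix$ be the least $t\ge1$ with $\max_id_{TV}(P^t(i,\cdot),\pi)\le1/4$. Let $d(i,j)=k(i)+\alpha\varphi(j)^\top r^*-\varphi(i)^\top r^*$ be the temporal difference at $r^*$. Only transitions with $p(j|i)>0$ are considered throughout. Put
\begin{gather*}
L=\max_i|\varphi(i)|,\qquad K=\max_i\|\varphi(i)\|_{B^{-1}}^2\ \ (\ge M),\qquad \Delta=\max_{i,j}|d(i,j)|,\\
\tau=\tmix+\frac1{1-\gamma},\qquad \varrho_B=\varrho\|B^{-1}\|.
\end{gather*}
The noise that drives \eqref{eq:lspe} is
\[
T_n=\sum_{m=0}^{n-1}z_m\,d(X_m,X_{m+1})=n(A_{n-1}r^*+b_{n-1}),\qquad T_0=0 .
\]
By Lemma~\ref{lem:mart} below, the limits
\[
\Gamma=\lim_n\tfrac1n\operatorname{Cov}(B^{-1/2}T_n),\qquad \Sigma=\lim_n\tfrac1n\operatorname{Cov}(B^{1/2}A^{-1}T_n)
\]
exist. For a positive semidefinite $H$ let $\omega(H,x)=\sqrt{\tr H}+\sqrt{2\|H\|x}$. The lower order terms involve
\[
R=\frac{\tau^{3/2}\sqrt K\Delta}{1-\gamma},\qquad R'=R+\sqrt{K\tau\tr\Sigma},
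\]
and the deterministic, polynomially growing sequence
\[
E_n=\frac L{\sqrt\varrho}\Big(1+\frac{nL^2}{M\varrho}\Big)^{\frac M{1-\gamma}}\Big(\sqrt{\varrho+L^2}\,|r_0-r^*|+\frac{n^{3/2}\Delta}{1-\gamma}\Big)+\frac{\sqrt K\Delta}{1-\alpha}.
\]
For $\delta\in(0,1)$, $\eta\in(0,1]$ and $n\ge1$, define
\[
\ell_n=\log\frac{16\log(en)}{\eta^2\delta},\qquad \Lambda_n=\log(eKn)\log\frac{eKn}{\eta\delta},\qquad
\epsilon_n=C_1\Big(\sqrt{\frac{K\tau\Lambda_n}n}+\frac{\varrho_B}n\Big).
\]
Let $n_0\ge1$ be the least integer such that $\epsilon_n\le(1-\beta)/2$ for all $n\ge n_0$. Thus $n_0=\widetilde O\big(K\tau(1-\beta)^{-2}+\varrho_B(1-\beta)^{-1}\big)$. Finally, for $m\ge n_0$ and $0<x<1$, let
\[
\chi(n,m)=\prod_{t=m}^{n-1}\big(1-(1-\beta-\epsilon_t)a(t)\big),\qquad f(x)=\sqrt{\frac{1-x}x\log\frac e{1-x}} .
\]
Empty products are $1$ and empty sums are $0$. The function $f$ decreases to $f(1):=0$, and $f(x)\le x^{-1/2}$.

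\begin{theorem}\label{thm:main}
There are universal constants $C_1,C_2,C_3$ with the following property. For every $\delta\in(0,1)$ and $\eta\in(0,1]$ there is an event $\Omega$ with $\PP(\Omega)\ge1-\delta$ on which the following hold, simultaneously for all stepsize sequences in $[0,1]$.

(a) For all $n\ge1$,
\begin{equation}\label{eq:main}
\|r_n-r^*\|_B\le(1+\eta)\frac{\sqrt{\tr\Sigma}+\sqrt{2\|\Sigma\|\ell_n}}{\sqrt n}+\frac{C_2R\Lambda_n}{(1-\beta)n}+\Rem_n,
\end{equation}
where
\[
\Rem_n=\chi(n,n_0)E_{\min(n,n_0)}+C_2\sum_{m=n_0}^{n-1}\chi(n,m+1)a(m)\Big(\frac{\omega(\Gamma,\ell_n)}{\sqrt n}f\Big(\frac mn\Big)+\frac{R'\Lambda_n}m\Big).
\]

(b) Suppose $a(m)\ge a_0(m+1)^{-\mu}$ for all $m$, where $0<a_0\le1$ and $0\le\mu<1$. Let $h_n=2n^\mu/(a_0(1-\beta))$. Then, whenever $n\ge\max(2n_0,6h_n\log n)$,
\[
\Rem_n\le E_{n_0}e^{-n/(2h_n)}+C_3\,\frac{\omega(\Gamma,\ell_n)\sqrt{h_n\log(en)}+R'\Lambda_n}{(1-\beta)n}.
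\]
\end{theorem}

More can be said when the stepsizes do not vanish.

\begin{theorem}\label{thm:const}
Suppose $a(m)\in[a_0,1]$ for all $m$, where $a_0>0$.

(a) There is a universal constant $C_4$ such that on $\Omega$, whenever $n\ge C_4\big(K\tau\Lambda_n+\varrho_B+\frac K{a_0(1-\alpha)}\big)$,
\[
\|r_n-r^*\|_B\le E_ne^{-a_0(1-\beta)n/21}+\frac{C_4}{1-\beta}\Big(\frac{\omega(\Gamma,\ell_n)}{\sqrt n}+\frac{R\Lambda_n}n\Big).
\]

(b) There is a constant $c_*$, depending only on $P,\Phi,k,\alpha,\lambda,\varrho,r_0$ and $a_0$, such that for every $\delta\in(0,1)$,
\[
\PP\Big(\|r_n-r^*\|_B^2\le\frac{c_*}n\log\frac{16\log(en)}\delta\ \text{ for all }n\ge1\Big)\ge1-\delta .
\]
\end{theorem}

A few comments on these statements are in order.
\begin{enumerate}
\item For $a(n)$ of order $n^{-2/3}$, say, the noise term in \cite{CBD} is of order $n^{-1/6+\theta}$, while \eqref{eq:main} gives $\sqrt{\log\log n/n}$. Stepsizes of order $n^{-\mu}$ with $\mu\le1/2$ are not covered there. Since $\Omega$ does not involve the stepsizes, they may also be chosen from the data. The Lyapunov norm used in \cite{CBD} is equivalent to $\|\cdot\|_B$, so the choice of norm does not affect this comparison.

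\item Take $a\equiv1$. We have $\log E_n=\widetilde O(M/(1-\gamma))$ and $M\le K$. Hence Theorem~\ref{thm:const}(a) shows that the error stays below $\varepsilon$ at all times after
\[
\widetilde O\Big(\frac{\tr\Gamma}{(1-\beta)^2\varepsilon^2}+\frac R{(1-\beta)\varepsilon}+K\tmix+\frac K{1-\alpha}+\varrho_B\Big)
\]
transitions. This is a sample complexity of the kind asked for in \cite{CBD}. In the terms free of $\varepsilon$, the mixing time and the horizon $1/(1-\alpha)$ add rather than multiply.

\item For $n\le n_0$ we have $\Rem_n=E_n$, which is exponential in $M$. No bound valid for all $n$ and $\varrho$ can avoid this. Let $\lambda=0$, $k=0$, $a\equiv1$ and $\varrho\le1$, so that $r^*=0$. Let the chain start at $0$ and move through $0,1,\dots,2M-1$ in order. From the last state it stays or returns to $0$, with equal probabilities. For $0\le j<M$ put $\varphi(2j)=\sqrt\varrho\,\mathbf e_{j+2}$ and $\varphi(2j+1)=\mathbf e_{j+1}$, where the $\mathbf e_j$ are the coordinate vectors and $\mathbf e_{M+1}=0$. If $r_0=\mathbf e_1$, all iterates have nonnegative coordinates. For $j\le M-2$ and $n\in\{2j,2j+1\}$,
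\[
r_{n+1}(j+2)=\tfrac12r_n(j+2)+\tfrac\alpha{2\sqrt\varrho}\,r_n(j+1).
\]
Hence $r_{2j+2}(j+2)\ge\frac\alpha{4\sqrt\varrho}r_{2j}(j+1)$. Since $B\succeq I/(2M+1)$, we get $\|r_{2M-2}\|_B^2\ge(\alpha^2/(16\varrho))^{M-1}/(2M+1)$ with probability one.
\end{enumerate}

\section{Proof of the Main Result}\label{sec:proof}

We prove the two theorems first and state the lemmas they rely on afterwards. Write $\tilde r_n=r_n-r^*$. We often use that $1\le\ell_n\le C\Lambda_n$, that $\Lambda_{4n}\le C\Lambda_n$, and that $\ell_n,\Lambda_n,E_n$ are nondecreasing.

By \emph{normalized coordinates} we mean that $\varphi$ is replaced by $B^{-1/2}\varphi$ and $r$ by $B^{1/2}r$. The iteration keeps its form, except that $\varrho I$ becomes a positive definite matrix of norm $\varrho_B$. In these coordinates $B=I$, the norm $\|\cdot\|_B$ is Euclidean, $|\varphi(i)|^2\le K$ and $|z_m|\le z_{\max}:=\sqrt K/(1-\gamma)$. Moreover
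\begin{equation}\label{eq:A}
I+A=\beta(1-\gamma)\sum_{j\ge0}\gamma^j\Phi^\top DP^{j+1}\Phi,\qquad\text{so}\qquad\|I+A\|\le\beta,\quad\|A^{-1}\|\le\frac1{1-\beta},
\end{equation}
because $P$ is nonexpansive on $L^2(\pi)$. This is the classical estimate of \cite{TVR}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work in normalized coordinates, on the event $\Omega$ of Lemma~\ref{lem:event}.

(a) For $n\le n_0$ the claim follows from Lemma~\ref{lem:path}(c). Fix $n>n_0$ and put $y=-A^{-1}T_n/n$. By Lemma~\ref{lem:event}(b),
\begin{equation}\label{eq:y}
|y|\le(1+\eta)\frac{\omega(\Sigma,\ell_n)}{\sqrt n}+\frac{CR\Lambda_n}{(1-\beta)n}.
\end{equation}
It is therefore enough to prove
\begin{equation}\label{eq:lin}
|\tilde r_n+A^{-1}T_n/n|\le\Rem_n .
\end{equation}
We compare every earlier iterate with this one vector $y$. From \eqref{eq:lspe},
\begin{equation}\label{eq:rec}
\tilde r_{m+1}-y=\big(I+a(m)B_m^{-1}A_m\big)(\tilde r_m-y)+a(m)B_m^{-1}\xi_m,\qquad \xi_m=\frac{T_{m+1}}{m+1}+A_my .
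\end{equation}
Let $m\ge n_0$. Lemma~\ref{lem:event}(a) gives $\|B_m^{-1}\|\le8/7$. Since $\|A\|\le2$, it also gives
\[
\|B_m^{-1}A_m-A\|=\big\|B_m^{-1}\big(A_m-A+(I-B_m)A\big)\big\|\le\tfrac87\cdot\tfrac38\epsilon_m\le\epsilon_m .
\]
With \eqref{eq:A}, this yields $\|I+a(m)B_m^{-1}A_m\|\le1-(1-\beta-\epsilon_m)a(m)$. Next, $|y|\le z_{\max}\Delta/(1-\beta)=\sqrt K\Delta/(1-\alpha)$, so $|\tilde r_{n_0}-y|\le E_{n_0}$ by Lemma~\ref{lem:path}(c). Iterating \eqref{eq:rec},
\begin{equation}\label{eq:unroll}
|\tilde r_n-y|\le\chi(n,n_0)E_{n_0}+\frac87\sum_{m=n_0}^{n-1}\chi(n,m+1)a(m)|\xi_m| .
\end{equation}

To bound $\xi_m$, put $l=m+1\le n$. The choice of $y$ gives
\[
\xi_m=\frac{T_l-T_n}n+\frac{n-l}{nl}T_l+(A_m-A)y .
\]
The first two terms vanish if $l=n$. Otherwise apply Lemma~\ref{lem:event}(c) to $T_n-T_l$ and to $T_l-T_0$. Both $\sqrt{n-l}/n$ and $(n-l)/(n\sqrt l)$ are at most $\sqrt{(n-l)/(nl)}$, and $f(l/n)\le f(m/n)$. So these two terms have total norm at most
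\[
C\frac{\omega(\Gamma,\ell_n)}{\sqrt n}f\Big(\frac mn\Big)+\frac{CR\Lambda_n}m .
\]
For the third term, Lemma~\ref{lem:event}(a) bounds $\|A_m-A\|$ both by $C\sqrt{K\tau\Lambda_n/m}$ and by $1-\beta$. Use the first bound on the first term of \eqref{eq:y} and the second bound on the second term. As $\omega(\Sigma,\ell_n)\le C\sqrt{\Lambda_n\tr\Sigma}$, we obtain $|(A_m-A)y|\le CR'\Lambda_n/m$. Substituting in \eqref{eq:unroll} proves \eqref{eq:lin}.

(b) For $n_0\le m<n$ put $w_m=\frac{1-\beta}2\chi(n,m+1)a(m)$. Then $w_m\le\chi(n,m+1)-\chi(n,m)$. Hence, for any stepsizes,
\begin{equation}\label{eq:w}
\sum_{m<l}w_m\le\chi(n,l)\le1,\qquad n_0\le l\le n .
\end{equation}
Under the present hypothesis $a(m)\ge a_0n^{-\mu}$ for $m<n$, so $\chi(n,l)\le e^{-(n-l)/h_n}$. In particular $\chi(n,n_0)\le e^{-n/(2h_n)}$. Also,
\[
\sum_mw_m(n-m)=\sum_{j\ge0}\sum_{m<n-j}w_m\le\sum_{j\ge0}e^{-j/h_n}\le2h_n,\qquad \sum_{m<n/2}w_m\le e^{-n/(3h_n)}\le\frac1{n^2}.
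\]
Splitting at $m=n/2$ gives $\sum_mw_m/m\le3/n$ and $\sum_mw_m(n-m)/m\le5h_n/n$. By the Cauchy--Schwarz inequality, $\sum_mw_mf(m/n)\le\sqrt{5h_n\log(en)/n}$. Inserting these bounds in $\Rem_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
We use the original coordinates and the notation of Lemma~\ref{lem:path}. Put $T_n^*=\max_{m\le n}\|T_m\|_{B^{-1}}$. We first show that the conditions
\begin{equation}\label{eq:cond}
n\ge8\varrho_B,\qquad n\ge\frac{40K}{a_0(1-\alpha)},\qquad B_m\succeq B/2\ \text{ for }n/2\le m\le n
\end{equation}
imply
\begin{equation}\label{eq:det}
\|\tilde r_n\|_B\le E_ne^{-a_0(1-\beta)n/21}+\frac{56\,T_n^*}{(1-\beta)n}.
\end{equation}
For $n/2\le m\le n$ we have $G_m\succeq nB/4$. Hence $\varrho\|G_m^{-1}\|\le1/2$ and $q_m\le4K/n\le a_0(1-\alpha)/10$. It follows that
\[
\nu_m^2\le\frac{1+\beta^2}2+\frac{1-\beta}{10}\le1-\frac25(1-\beta),\qquad \sqrt{1+q_m}\le1+\frac{a(m)(1-\beta)}{20}.
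\]
So $\nu_m\le1-(1-\beta)/5$, and for $n/2\le m<n$ Lemma~\ref{lem:path}(b) gives
\[
U_{m+1}\le\Big(1-\frac{a(m)(1-\beta)}7\Big)U_m+\frac{4a(m)T_n^*}{\sqrt n}.
\]
There are $\lfloor n/2\rfloor\ge n/3$ such steps. Therefore
\[
U_n\le e^{-a_0(1-\beta)n/21}U_{\lceil n/2\rceil}+\frac{28\,T_n^*}{(1-\beta)\sqrt n}.
\]
Now \eqref{eq:det} follows from $\|\tilde r_n\|_B\le\min(L/\sqrt\varrho,\,2/\sqrt n)\,U_n$ and Lemma~\ref{lem:path}(c).

(a) If $C_4$ is large enough, then $\epsilon_m\le1$ for $n/2\le m\le n$, and \eqref{eq:cond} holds on $\Omega$ by Lemma~\ref{lem:event}(a). Lemma~\ref{lem:event}(c) gives $T_n^*\le C\sqrt n\,\omega(\Gamma,\ell_n)+CR\Lambda_n$. Substitute this in \eqref{eq:det}.

(b) Take $\eta=1$, and let $c$ denote constants that have the same dependence as $c_*$. We have $T_n^*\le c\sqrt{n\ell_n}$ for all $n$, with probability at least $1-\delta/2$. This is trivial if $\Delta=0$. Otherwise apply Lemma~\ref{lem:vec} to the martingale of Lemma~\ref{lem:mart} with $\Theta=\vartheta=2^j\zeta_{\max}^2$ and $x=\log(4(j+1)^2/\delta)$, for each $j\ge0$.

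Each entry of $\varphi\varphi^\top-B$ has mean zero under $\pi$. By the Poisson equation, its partial sums differ by a bounded amount from a martingale with bounded increments. Azuma's inequality then gives $\PP(B_m\not\succeq B/2)\le ce^{-m/c}$. Hence, with probability at least $1-\delta/2$, \eqref{eq:cond} holds for all $n\ge c\log(2/\delta)$. For these $n$, \eqref{eq:det} gives the claim, since $E_n$ grows polynomially. For the remaining $n$ we have $\ell_n/n\ge1/c$, and the claim follows from Lemma~\ref{lem:bdd}.
\end{proof}

\subsection{Lemmata}\label{sec:lem}

The first two lemmas hold on every trajectory and are stated in the original coordinates. For $\lambda=0$, contraction of an empirical Bellman operator in the empirical norm was used in \cite{LGM}, after deleting the last transition. Here that transition is kept, and its cost telescopes into a determinant, as in stochastic regression \cite{LW}.

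\begin{lemma}\label{lem:path}
Let $G_n=(n+1)B_n$, $N_n=I+B_n^{-1}A_n$, $U_n=\|\tilde r_n\|_{G_n}$, $q_n=\|\varphi_{n+1}\|_{G_n^{-1}}^2$ and
\[
\nu_n=\Big(\beta^2+(1-\beta^2)\varrho\|G_n^{-1}\|+\frac{q_n}{1-\gamma}\Big)^{1/2}.
\]
Then, for all $n\ge0$ and $v\in\mathbb R^M$:

(a) $\|N_nv\|_{G_n}^2\le\big(\beta^2+\frac{q_n}{1-\gamma}\big)\|v\|_{G_n}^2+(1-\beta^2)\varrho|v|^2$;

(b) $U_{n+1}\le\sqrt{1+q_n}\,\big((1-a(n)+a(n)\nu_n)U_n+a(n)\|T_{n+1}\|_{G_n^{-1}}\big)$;

(c) $\|\tilde r_n\|_B\le LU_n/\sqrt\varrho\le E_n-\sqrt K\Delta/(1-\alpha)$.
\end{lemma}

\begin{lemma}\label{lem:bdd}
If $a(n)\in[a_0,1]$ for all $n$, where $a_0>0$, then $\sup_n|\tilde r_n|$ is bounded by a constant that depends only on $\Phi,\Delta,\alpha,\lambda,\varrho,a_0$ and $|\tilde r_0|$.
\end{lemma}

The other two lemmas are stated in normalized coordinates. Let $\F_m=\sigma(X_0,\dots,X_m)$. Let $\{\bar X_t\}_{t\in\mathbb Z}$ be a stationary copy of the chain, and put $\bar z=\sum_{j\ge0}\gamma^j\varphi(\bar X_{-j})$. For a function $F(z,i,j)$, write $\langle F\rangle=\E F(\bar z,\bar X_0,\bar X_1)$.

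\begin{lemma}\label{lem:mart}
Let $\zeta_{\max}=8R/\sqrt\tau$. There is a function $\zeta(z,i,j)\in\mathbb R^M$, defined for $|z|\le z_{\max}$, such that $\sum_jp(j|i)\zeta(z,i,j)=0$, $|\zeta|\le\zeta_{\max}$, and $\zeta$ is $(\zeta_{\max}/z_{\max})$-Lipschitz in $z$. The martingale $Z_n=\sum_{m<n}\zeta(z_m,X_m,X_{m+1})$ satisfies $|T_n-Z_n|\le\zeta_{\max}$. Moreover $\Gamma=\langle\zeta\zeta^\top\rangle$ and $\Sigma=A^{-1}\Gamma A^{-\top}$.
\end{lemma}

\begin{lemma}\label{lem:event}
If $C_1$ is a sufficiently large universal constant, there is an event $\Omega$ of probability at least $1-\delta$, defined without reference to the stepsizes, on which the following hold.

(a) If $\epsilon_n\le1$, then $\|B_n-I\|\le\epsilon_n/8$ and $\|A_n-A\|\le\frac{C_1}8\sqrt{K\tau\Lambda_n/n}\le\epsilon_n/8$.

(b) For all $n\ge1$, $\ |A^{-1}T_n|\le(1+\eta)\sqrt n\,\omega(\Sigma,\ell_n)+CR\Lambda_n/(1-\beta)$.

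(c) For all $0\le m<n$, $\ |T_n-T_m|\le C\omega(\Gamma,\ell_n)\sqrt{(n-m)\log\frac{en}{n-m}}+CR\Lambda_n$.
\end{lemma}

\section{Convergence}\label{sec:conv}

The bounds above determine almost sure rates. Part (c) below shows that the factor $1+\eta$ in \eqref{eq:main} cannot be replaced by a number below $1$, for any problem with $\Sigma\ne0$.

\begin{corollary}
Let the stepsizes be deterministic, and put $s_*=(1-\beta)\liminf_nna(n)$. The following hold almost surely.

(a) If $\sum_na(n)=\infty$, then $r_n\to r^*$. If $0<s<\min(s_*,1/2)$, then $\|r_n-r^*\|_B=O(n^{-s})$.

(b) If $s_*>1/2$, then $\|r_n-r^*\|_B=O(\sqrt{\log\log n/n})$.

(c) If $na(n)\to\infty$, then
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\;\|r_n-r^*\|_B=\sqrt{\|\Sigma\|}.
\]
\end{corollary}

\begin{proof}
Since $\delta$ is arbitrary, it suffices to argue on $\Omega$. We use normalized coordinates. Let $0<s<s'<s_*$. For large $m$ we have $(1-\beta-\epsilon_m)a(m)\ge s'/m$. So $\chi(n,l)\le c(l/n)^{s'}$ for $n_0\le l\le n$ and some constant $c$, and $c=1$ will do when $l$ is large. Group the indices by $2^{-j-1}\le m/n<2^{-j}$ and use \eqref{eq:w}. This gives
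\begin{equation}\label{eq:mom}
\sum_mw_m(n/m)^s=O\Big(\sum_{j\ge0}2^{-j(s'-s)}\Big)=O(1).
\end{equation}

(a) The derivation of \eqref{eq:unroll} is also valid for $y=0$. In that case $|\xi_m|=O(\sqrt{\ell_m/m})$ by Lemma~\ref{lem:event}(c). If $\sum_na(n)=\infty$, then $\chi(n,l)\to0$ for each $l$, and \eqref{eq:w} gives $\tilde r_n\to0$. The rate follows from \eqref{eq:mom}.

(b) Choose $s\in(1/2,1)$ below $s_*$. Then $\chi(n,n_0)$ and $\Lambda_n\sum_mw_m/m$ are $o(n^{-1/2})$, and $\sum_mw_mf(m/n)=O(1)$, by \eqref{eq:mom}. Apply \eqref{eq:main}.

(c) Now $s'$ is arbitrary, so $\sum_{m<xn}w_m\to0$ for each $x\in(0,1)$. We have
\[
\sum_mw_mf(m/n)\le f(x)+\Big(\sum_{m<xn}w_m\Big)^{1/2}\Big(\sum_mw_m\frac nm\Big)^{1/2}.
\]
Use \eqref{eq:mom} with $s=1$ and let $x\uparrow1$. The left side tends to $0$, so $\Rem_n=o(\sqrt{\log\log n/n})$. The upper bound follows from \eqref{eq:main} on letting $\eta\downarrow0$.

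For the lower bound assume $\Sigma\ne0$, and let $v$ be a unit eigenvector for its largest eigenvalue. The martingale $v^\top A^{-1}Z_n$ has bounded increments. Apply Lemma~\ref{lem:block} to $F(z,i,j)=\sum_{j'}p(j'|i)(v^\top A^{-1}\zeta(z,i,j'))^2$. It shows that the predictable quadratic variation is $(\|\Sigma\|+o(1))n$ almost surely. Theorem~\ref{thm:known}(b), Lemma~\ref{lem:mart} and \eqref{eq:lin} now give the lower bound.
\end{proof}

The threshold $1/2$ in (b) cannot be lowered. Take one state, $\varphi=1$, $k=0$, $\lambda=0$, $r_0=1$ and $a(n)=\min(1,c/(n+1))$. Then $r_{n+1}=\big(1-a(n)(1-\beta)\frac{n+1}{n+1+\varrho}\big)r_n$, so the error has exact order $n^{-s_*}$.

\section{Conclusions}\label{sec:conc}

LSPE($\lambda$) satisfies a concentration bound for all time, and its leading term is attained whenever $na(n)\to\infty$. Over this whole range the stepsize affects only lower order terms. We do not claim that the dependence of those terms on $\tau$ and $1-\alpha$ is optimal. The constant $c_*$ in Theorem~\ref{thm:const}(b) comes from a compactness argument, and an explicit value would be useful. We also do not know whether that statement extends to vanishing stepsizes.

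\appendix
\section{Some Preliminaries}\label{app:pre}

We use three published results, together with the standard estimate $\|P^t(i,\cdot)-\pi\|_1\le2\cdot2^{-\lfloor t/\tmix\rfloor}$.

\begin{theorem}\label{thm:known}
(a) \cite[Corollary 1.3]{Tropp} Let $Y_1,\dots,Y_n$ be martingale differences that are square matrices of order at most $M$, with $\|Y_j\|\le Y_{\max}$. Suppose that the sum of the conditional expectations of $Y_jY_j^\top$, and that of $Y_j^\top Y_j$, have norm at most $\sigma^2$ almost surely. Then, for $x>0$, with probability at least $1-2Me^{-x}$,
\[
\Big\|\sum_jY_j\Big\|\le\sqrt{2\sigma^2x}+\tfrac23Y_{\max}x .
\]

(b) \cite{Stout} Let $Z_n$ be a real martingale with uniformly bounded increments and predictable quadratic variation $s_n^2\to\infty$ a.s. Then $\limsup_nZ_n/\sqrt{2s_n^2\log\log s_n^2}=1$ a.s.

(c) \cite{Stewart} If $\Psi$ has full column rank, then $\|(\Psi^\top W\Psi)^{-1}\Psi^\top W\|$ is bounded over all diagonal matrices $W$ with positive diagonal entries.
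\end{theorem}

The next lemma combines a supermartingale of Delyon \cite{Delyon} with the Gaussian change of measure of Catoni and Giulini \cite{CG}. See \cite{CWR} for related time-uniform bounds.

\begin{lemma}\label{lem:vec}
Let $Z_n=\sum_{m<n}\zeta_m$ be an $\mathbb R^M$-valued $\{\F_n\}$-martingale with bounded increments, and let
\[
W_n=\sum_{m<n}\Big(\tfrac13\zeta_m\zeta_m^\top+\tfrac23\E[\zeta_m\zeta_m^\top|\F_m]\Big).
\]
Then, for all $\Theta,\vartheta,x>0$,
\[
\PP\big(\exists n:\ \tr W_n\le\Theta,\ \|W_n\|\le\vartheta,\ |Z_n|>\sqrt\Theta+\sqrt{2\vartheta x}\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
The function $\log(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/(9+9t+3t^2)$. So $e^{t-t^2/6}\le1+t+t^2/3$ for all real $t$. Taking $t=v^\top\zeta_m$ and conditioning on $\F_m$ shows that $\exp(v^\top Z_n-\frac12v^\top W_nv)$ is a supermartingale for every $v$. So is its average over $v\sim\mathcal N(0,s^2I)$. By Ville's inequality, with probability at least $1-e^{-x}$ this average never exceeds $e^x$. On that event, change the measure to $\mathcal N(v,s^2I)$ and apply Jensen's inequality. For all $n$ and $v$ we get
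\[
v^\top Z_n-\tfrac12v^\top W_nv-\tfrac12s^2\tr W_n-\frac{|v|^2}{2s^2}\le x .
\]
If $\tr W_n\le\Theta$ and $\|W_n\|\le\vartheta$, the choice $v=Z_n/(\vartheta+s^{-2})$ gives $|Z_n|^2\le(\vartheta+s^{-2})(2x+s^2\Theta)$. For $s^4=2x/(\vartheta\Theta)$ the right side is $(\sqrt\Theta+\sqrt{2\vartheta x})^2$.
\end{proof}

We also need a Bernstein inequality for functions of the trace $z_m$. It follows from a standard blocking argument. We use normalized coordinates.

\begin{lemma}\label{lem:block}
Let $F(z,i,j)$, $|z|\le z_{\max}$, be a square matrix of order at most $M$. Suppose $\|F\|\le F_0$, $F$ is $(2F_0/z_{\max})$-Lipschitz in $z$, and $\|\langle FF^\top\rangle\|,\|\langle F^\top F\rangle\|\le\sigma^2\le F_0^2$. Put $Y_m=F(z_m,X_m,X_{m+1})$. Then $\E Y_m\to\langle F\rangle$. With probability at least $1-\delta/12$, for all $0\le l<n$,
\[
\Big\|\sum_{m=l}^{n-1}(Y_m-\langle F\rangle)\Big\|\le C\Big(\sigma\sqrt{(n-l)\tau\Lambda_n}+F_0\tau\Lambda_n\Big).
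\]
\end{lemma}

\begin{proof}
Fix $n$ and let $t=\lceil\tau\log_2(2n)\rceil$. Then $\gamma^t\le1/n$ and $\|P^t(i,\cdot)-\pi\|_1\le2/n$. Let $m\ge2t$. Replacing $z_m$ by $\sum_{j=0}^t\gamma^j\varphi_{m-j}$ changes $Y_m$ by at most $2F_0/n$, and the same holds for the stationary copy. After this replacement $Y_m$ is a function of $(X_{m-t},\dots,X_{m+1})$. The law of this block given $\F_{m-2t}$ is within $2/n$ of its stationary law in $\ell^1$. Hence
\[
\|\E[Y_m|\F_{m-2t}]-\langle F\rangle\|\le CF_0/n .
\]
As $n$ is arbitrary, $\E Y_m\to\langle F\rangle$. The same argument shows that $\E[Y_mY_m^\top|\F_{m-2t}]$ and $\E[Y_m^\top Y_m|\F_{m-2t}]$ have norm at most $\sigma^2+CF_0^2/n$.

Now fix $l<n$ and put $J=2t+1$. Split the indices $m\in[l,n)$ with $m\ge2t$ into residue classes modulo $J$. Since $Y_m$ is $\F_{m+1}$-measurable, the matrices $Y_m-\E[Y_m|\F_{m-2t}]$ in one class are martingale differences of norm at most $2F_0$. A class has at most $(n-l)/J+1$ members, so both of its predictable variations have norm at most $(n-l)\sigma^2/J+CF_0^2$.

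Apply Theorem~\ref{thm:known}(a) to each class with $x=\log(96Mn^4/\delta)$, and add the results. The total is at most $C(\sigma\sqrt{(n-l)Jx}+F_0Jx)$. The indices $m<2t$ and the centering errors contribute at most $CF_0J$, and $Jx\le C\tau\Lambda_n$. For each $n$ there are at most $n^2$ choices of $l$ and a nonempty class. So the total failure probability is at most $\sum_n\delta/(48n^2)\le\delta/12$.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

From $z_m=\varphi_m+\gamma z_{m-1}$ we obtain, in either coordinate system,
\begin{equation}\label{eq:An}
(n+1)A_n=-\sum_{m=0}^n\varphi_m\varphi_m^\top+\beta(1-\gamma)\sum_{m=0}^nz_m\varphi_{m+1}^\top+\gamma z_n\varphi_{n+1}^\top .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}}]
Pairing with an arbitrary vector and using the Cauchy--Schwarz inequality shows that, for any $v$ and any reals $\psi_t$,
\begin{equation}\label{eq:cs}
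\Big\|\varrho v+\sum_{t=0}^n\varphi_t\psi_t\Big\|_{G_n^{-1}}^2\le\varrho|v|^2+\sum_{t=0}^n\psi_t^2 .
\end{equation}

(a) Define $\psi_n=\alpha\varphi_{n+1}^\top v$, and $\psi_t=(1-\gamma)\beta\varphi_{t+1}^\top v+\gamma\psi_{t+1}$ for $t<n$. By \eqref{eq:An} and $\beta(1-\gamma)+\gamma=\alpha$,
\begin{equation}\label{eq:Nn}
G_nN_nv=\varrho v+\sum_{t=0}^n\varphi_t\psi_t .
\end{equation}
By convexity, $\psi_t^2\le(1-\gamma)\beta^2(\varphi_{t+1}^\top v)^2+\gamma\psi_{t+1}^2$ for $t<n$. Sum over $t<n$, add $\psi_n^2$ to both sides and rearrange. This gives
\[
\sum_{t=0}^n\psi_t^2\le\beta^2\sum_{t=0}^n(\varphi_t^\top v)^2+\frac{\psi_n^2}{1-\gamma}\le\beta^2\big(\|v\|_{G_n}^2-\varrho|v|^2\big)+\frac{q_n}{1-\gamma}\|v\|_{G_n}^2 .
\]
Now apply \eqref{eq:cs} to \eqref{eq:Nn}.

(b) The iteration can be written as
\begin{equation}\label{eq:it}
\tilde r_{n+1}=(1-a(n))\tilde r_n+a(n)\big(N_n\tilde r_n+G_n^{-1}T_{n+1}\big).
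\end{equation}
By (a), $\|N_nv\|_{G_n}\le\nu_n\|v\|_{G_n}$. Also $G_{n+1}=G_n+\varphi_{n+1}\varphi_{n+1}^\top\preceq(1+q_n)G_n$. These two facts give (b).

(c) We have $T_{n+1}=\sum_{t=0}^n\varphi_t\sum_{m=t}^n\gamma^{m-t}d(X_m,X_{m+1})$. So \eqref{eq:cs} gives $\|T_{n+1}\|_{G_n^{-1}}\le\sqrt{n+1}\,\Delta/(1-\gamma)$. Since $\nu_n^2\le1+q_n/(1-\gamma)$, part (b) and Bernoulli's inequality yield
\[
U_{n+1}\le(1+q_n)^{\frac1{1-\gamma}}\Big(U_n+\frac{\sqrt{n+1}\,\Delta}{1-\gamma}\Big).
\]
Next, $1+q_m=\det G_{m+1}/\det G_m$. By the inequality of arithmetic and geometric means,
\[
\prod_{m<n}(1+q_m)=\det(G_0^{-1}G_n)\le\Big(\frac{\tr(G_0^{-1}G_n)}M\Big)^M\le\Big(1+\frac{nL^2}{M\varrho}\Big)^M .
\]
Iterating from $U_0\le\sqrt{\varrho+L^2}\,|\tilde r_0|$ proves the second inequality in (c). The first holds because $B\preceq L^2I\preceq(L^2/\varrho)G_n$.
\end{proof}

The next proof shows that $N_n$ is stable and slowly varying at all but a bounded number of times. It then freezes the coefficients, as is usual for slowly varying linear systems \cite{Desoer}.

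\begin{proof}[\textbf{Proof of Lemma \ref{lem:bdd}}]
Constants denoted by $c,c_0,c_1$ depend only on the quantities in the statement. Let $\kappa_n(i)$ be the number of $t\le n$ with $X_t=i$. Apply Theorem~\ref{thm:known}(c) to $\Phi$ stacked on $I$, with weights $\kappa_n(i)$ and $\varrho$. Zero values of $\kappa_n(i)$ are allowed by continuity. This gives $\kappa_n(i)|G_n^{-1}\varphi(i)|\le c$, and so $\sum_{t\le n}|G_n^{-1}\varphi_t|\le c$. In \eqref{eq:Nn} we have $|\psi_t|\le L|v|$. Therefore
\begin{equation}\label{eq:unif}
\|N_n\|\le c,\qquad|G_n^{-1}T_{n+1}|\le c .
\end{equation}
From $G_n(N_n-I)=(n+1)A_n$ we get
\[
G_n(N_n-N_{n-1})=z_n(\alpha\varphi_{n+1}-\varphi_n)^\top-\varphi_n\varphi_n^\top(N_{n-1}-I).
\]
Hence $\|N_n-N_{n-1}\|\le c\sum_{t\le n}\gamma^{n-t}/\kappa_t(X_t)$.

Let $\V_n$ be the span of $\varphi_0,\dots,\varphi_n$. For an integer $J'\ge1$ to be chosen, call $n$ \emph{regular} if $\kappa_t(X_t)>J'$ for all $t\ge0$ in $[n-J',n+1]$. At most $|S|J'(J'+2)$ indices are not regular. If $n$ is regular, then
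\begin{equation}\label{eq:reg}
\V_{n+1}=\V_n,\qquad q_n\le1/J',\qquad\|N_{n+1}-N_n\|\le c(1/J'+\gamma^{J'}).
\end{equation}
In that case \eqref{eq:Nn} shows that $N_n$ maps $\V_n$ into itself and is the identity on $\V_n^\perp$.

There are finitely many sets of visited states. So there is $c_0>0$ with $\|v\|_{G_n}^2\ge(\varrho+c_0)|v|^2$ for all $n$ and $v\in\V_n$. Define $\nu\in(0,1)$ by $\nu^2=1-(1-\beta^2)c_0/(2(\varrho+c_0))$. If $J'$ is large and $n$ is regular, Lemma~\ref{lem:path}(a) shows that the restriction of $N_n$ to $\V_n$ has spectral radius at most $\nu$.

In each dimension up to $M$, the matrices $N$ with $\|N\|\le c$ and spectral radius at most $\nu$ form a compact set. On it, the solution $H$ of $N^\top HN-H=-I$ is continuous in $N$. So $I\preceq H\preceq c_1I$ and $\|Nv\|_H^2\le(1-1/c_1)\|v\|_H^2$. Consequently there is an integer $J$, independent of $J'$, such that for each such $N$,
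\[
\Big\|\prod_{j=1}^J\big((1-a_j)I+a_jN\big)\Big\|\le\frac14\qquad\text{for all }a_1,\dots,a_J\in[a_0,1].
\]

Cut time into consecutive blocks of length $J$. Consider a block $[n,n+J)$ of regular indices, on which $\V_m$ is a fixed space $\V$. By \eqref{eq:unif} and \eqref{eq:reg}, we can fix $J'$ so large that the product of the matrices $(1-a(m))I+a(m)N_m$ over any such block has norm at most $1/2$ on $\V$. Every increment $r_{m+1}-r_m$ lies in $\V_m$. So the component of $\tilde r_{n+J}$ in $\V^\perp$ equals that of $\tilde r_0$. By \eqref{eq:it} and \eqref{eq:unif}, it follows that $|\tilde r_{n+J}|\le\frac12|\tilde r_n|+c$.

The number of other blocks is at most $|S|J'(J'+2)$. On every block, $|\tilde r_{n+j}|\le c(|\tilde r_n|+1)$ for $j\le J$. These two estimates bound the whole sequence.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mart}}]
We use the Poisson equation method \cite{BMP}. Let $\bar d(i)=\sum_jp(j|i)d(i,j)$ and $u=(I-\gamma P)^{-1}\bar d$. Then $|u(i)|\le\Delta/(1-\gamma)$ and $\Phi^\top Du=Ar^*+b=0$. So the function $i\mapsto\varphi(i)u(i)$ has mean zero under $\pi$. The series $g=\sum_{t\ge0}P^t(\varphi u)$ solves $g-Pg=\varphi u$, and $|g(i)|\le4\tmix\sqrt K\Delta/(1-\gamma)$. Define
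\[
\zeta(z,i,j)=z\big(d(i,j)+\gamma u(j)-u(i)\big)+g(j)-Pg(i).
\]
The coefficient of $z$ has mean zero under $p(\cdot|i)$ and absolute value at most $2\Delta/(1-\gamma)$. As $\zeta_{\max}=8\tau\sqrt K\Delta/(1-\gamma)$, the stated properties of $\zeta$ follow. Summation by parts gives, for $n\ge1$,
\[
T_n-Z_n=g(X_0)-g(X_n)-\gamma z_{n-1}u(X_n),
\]
which has norm at most $\zeta_{\max}$. Martingale increments are orthogonal, so the first assertion of Lemma~\ref{lem:block} gives $n^{-1}\operatorname{Cov}(Z_n)\to\langle\zeta\zeta^\top\rangle$. Since $T_n-Z_n$ is bounded, the formulas for $\Gamma$ and $\Sigma$ follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:event}}]
We apply Lemma~\ref{lem:block} six times, at a total cost of $\delta/2$ in probability. We then apply Lemma~\ref{lem:vec} to two families of time windows, at a cost of $\delta/4$ each. The event $\Omega$ is the intersection of the resulting events.

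(a) Take $F=\varphi(i)\varphi(i)^\top$ and $F=(1-\gamma)z\varphi(j)^\top$. Jensen's inequality gives $(1-\gamma)^2\E\bar z\bar z^\top\preceq I$, so in both cases we may take $F_0=\sigma^2=K$. For the first, $\langle F\rangle=I$. For the second, $\beta\langle F\rangle=I+A$ by \eqref{eq:A}. The last term of \eqref{eq:An} has norm at most $K\tau$. Writing $s=K\tau\Lambda_n/n$, we obtain
\[
\|A_n-A\|\le C(\sqrt s+s),\qquad\|B_n-I\|\le C(\sqrt s+s)+\varrho_B/n,
\]
with $C$ independent of $C_1$. If $C_1\ge1$ and $\epsilon_n\le1$, then $s\le1$. So (a) holds for $C_1\ge\max(8,16C)$.

If $\Delta=0$, then $T_n=0$ and (b), (c) are trivial. Assume $\Delta>0$. For $Q\in\{I,A^{-1}\}$, put $\Gamma_Q=Q\Gamma Q^\top$ and
\[
F(z,i,j)=Q\Big(\tfrac13\zeta\zeta^\top(z,i,j)+\tfrac23\sum_{j'}p(j'|i)\,\zeta\zeta^\top(z,i,j')\Big)Q^\top .
\]
Then $F\succeq0$ and $\langle F\rangle=\Gamma_Q$. Apply Lemma~\ref{lem:block} with $F_0=\|Q\|^2\zeta_{\max}^2$ to $F$, where $\sigma^2=F_0\|\Gamma_Q\|$, and to $\tr F$, where $\sigma^2=F_0\tr\Gamma_Q$. Note that $\sqrt{F_0\tau}=8\|Q\|R$. Completing squares, the matrices $W_{l,n}=\sum_{m=l}^{n-1}F(z_m,X_m,X_{m+1})$ satisfy, for all $l<n$,
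\begin{equation}\label{eq:W}
\begin{aligned}
\sqrt{\tr W_{l,n}}&\le\sqrt{(n-l)\tr\Gamma_Q}+C\|Q\|R\sqrt{\Lambda_n},\\
\sqrt{\|W_{l,n}\|}&\le\sqrt{(n-l)\|\Gamma_Q\|}+C\|Q\|R\sqrt{\Lambda_n}.
\end{aligned}
\end{equation}
Fix a window $[l,l']$ and $x\ge1$. Apply Lemma~\ref{lem:vec} to $Q(Z_m-Z_l)$, $m\ge l$, taking for $\sqrt\Theta$ and $\sqrt\vartheta$ the right sides of \eqref{eq:W} at $n=l'$. Since $W_{l,m}$ increases with $m$, on the event \eqref{eq:W} and outside a set of probability $e^{-x}$ we have
\begin{equation}\label{eq:win}
\max_{l\le m\le l'}|Q(Z_m-Z_l)|\le\sqrt{l'-l}\;\omega(\Gamma_Q,x)+C\|Q\|R\sqrt{\Lambda_{l'}x}.
\end{equation}

(b) We use geometric epochs, as in \cite{HRMS}. Apply \eqref{eq:win} with $Q=A^{-1}$ to the windows $[0,\lfloor(1+\eta)^j\rfloor]$, $j\ge0$, with $x_j=\log(8(j+1)^{1+\eta}/(\eta\delta))$. Then $\sum_je^{-x_j}\le\frac{\eta\delta}8(1+\frac1\eta)\le\delta/4$. Given $n$, take the least $j$ with $n\le(1+\eta)^j$. This window contains $n$ and has length at most $(1+\eta)n$. As $\log(1+\eta)\ge\eta/2$, we have $j+1\le(2/\eta)\log(en)$, and so $x_j\le(1+\eta)\ell_n$. Now (b) follows from \eqref{eq:win}, \eqref{eq:A} and $|T_n-Z_n|\le8R$.

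(c) Apply \eqref{eq:win} with $Q=I$ to the windows $[t2^i,(t+2)2^i]$, for integers $0\le i\le j$ and $0\le t<2^{j-i}$, with $x_{ij}=\log(16(j+1)^24^{j-i}/\delta)$. The total failure probability is at most
\[
\sum_{j\ge0}\sum_{i\le j}\frac{\delta\,2^{i-j}}{16(j+1)^2}\le\frac\delta4 .
\]
Given $m<n$, take $j=\lceil\log_2n\rceil$, $i=\lceil\log_2(n-m)\rceil$ and $t=\lfloor m2^{-i}\rfloor$. This window contains $m$ and $n$, has length at most $4(n-m)$, and ends no later than $4n$. Since $2^{j-i}\le2n/(n-m)$, we have both $x_{ij}\le C\ell_n\log\frac{en}{n-m}$ and $x_{ij}\le C\Lambda_n$. Finally, $|T_n-T_m|$ is at most $16R$ plus twice the left side of \eqref{eq:win}. This proves (c).
\end{proof}

\end{document}
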